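# Almost-Linear Time Bounds for Exact Optimal Transport in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the time needed to solve optimal transport between two weighted sets of $n$ points in $\mathbb R^d$, with $d$ fixed and cost $|x-y|^p$. The method is a branch and bound scheme modelled on the one that (de Freitas et al., 2012) devised for noise-free Gaussian process bandits. For $p=2$, the best exact bounds known to us are about $n^{1+1/d}$ for histograms on a grid and about $n^{3/2}$ for matchings in the plane. We bring both exponents down to one. In every fixed dimension and for every rational $p>1$, a deterministic algorithm takes time $n^{1+o(1)}$ on grids and, with high probability, on samples from bounded densities. Its answer is exact for even $p$, and otherwise has any prescribed precision. For $p=2$ and arbitrary point sets, a variant takes time $n^{2-2/(\lceil d/2\rceil+1)+\eta}$, which is $n^{1+\eta}$ in the plane. Here, $\eta>0$ is an arbitrary constant, and all bounds omit a factor polynomial in the number of bits of precision.

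## 1. Introduction

Let $X$ and $Y$ be collections of at most $n$ points in $\mathbb R^d$, carrying masses $m_x$ and $m_y$ with equal totals. Our concern is the transport problem

$$\min_{\pi\ge0}\ \sum_{x,y}\pi(x,y)\,|x-y|^p\quad\text{subject to}\quad\sum_y\pi(x,y)=m_x,\quad\sum_x\pi(x,y)=m_y.\tag{1}$$

A feasible $\pi$ is called a plan. The masses might be the pixel intensities of two images, or $X$ and $Y$ might be two statistical samples. In both cases the optimal value gives the $p$-Wasserstein distance.

The difficulty is that an input of size $n$ defines a linear program with $n^2$ variables. Even the almost-linear time algorithms for minimum-cost flow (Chen et al., 2022; van den Brand et al., 2023) spend $n^{2+o(1)}$ time on it. We ask whether, in fixed dimension, an exact solution can be found in time almost linear in $n$.

One way to shrink the program is to group the pairs $(x,y)$ into blocks on which the cost is nearly constant (Callahan & Kosaraju, 1995). Together with a fast flow algorithm, this yields a $(1+\varepsilon)$-approximation. However, the number of blocks is polynomial in $1/\varepsilon$, which rules out exact solutions. Multiscale solvers (Oberman & Ruan, 2015; Schmitzer, 2016) instead use a coarse solution to select a sparse set of pairs. They are fast in experiments, but we know of no almost-linear guarantee for them.

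Our approach comes from global optimization. In (de Freitas et al., 2012), a function is enclosed in an envelope of thickness about $\delta^2$ at resolution $\delta$, and only the region that the envelope cannot exclude is refined. Since the function falls off quadratically from its peak, that region holds a roughly constant number of cells at each resolution, and convergence is exponential. The same balance appears in the study of the cluster problem by (Du & Kearfott, 1994).

We apply this idea to the slack of the dual constraints of (1). Two of its hypotheses seem to fail: the slack is not smooth, and it has no isolated optimum. But its rough part is a function of $x$ plus a function of $y$, which a flow network represents exactly. Moreover, quadratic growth holds automatically on each slice $x+y=\text{const}$, so few cells survive per slice. The outcome is a small network that approximates every slack within a constant factor. Each flow computation on such a network removes a constant fraction of the duality gap.

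The closest earlier results are the following. For $p=2$ on a grid, (Auricchio et al., 2018) reduce (1) to a network with $O(n^{1+1/d})$ arcs. For unit masses at integer points of the plane, (Sharathkumar & Agarwal, 2012) solve the case $p=2$ in time $n^{3/2+\eta}$. Their method extends to other costs and dimensions at the price of a nearest neighbour data structure. Subsequently, (Lahn & Raghvendra, 2021) reached exponent $5/4$ for approximate planar matching, and (Gattani et al., 2023) reached $7/4$ for exact Euclidean matching of planar samples with real coordinates. The table compares our bounds with the best exact or high-precision bounds known to us, for $d\ge2$ and up to factors polynomial in the bit length.

| Input | Earlier | This paper |
|---|---|---|
| Grid histograms, $p=2$ | $n^{1+1/d+o(1)}$ | $n^{1+o(1)}$ |
| Grid histograms, other $p>1$ | $n^{2+o(1)}$ | $n^{1+o(1)}$ |
| Samples from bounded densities, $p>1$ | exponent $3/2$ or more | $n^{1+o(1)}$ |
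| Any planar points, unit masses, $p=2$ | $n^{3/2+\eta}$ | $n^{1+\eta}$ |
| Any planar points, any masses, $p=2$ | $n^{2+o(1)}$ | $n^{1+\eta}$ |

Several ingredients are borrowed. Slicing along $x+y$ is the device of (Minty, 1962), which (McCann et al., 2012) used to prove that optimal plans are rectifiable. Boosting approximate dual solutions has precedents in transshipment (Sherman, 2017; Zuzic, 2023). Representing a block of pairs by one vertex was combined with fast flow algorithms in (Cabello et al., 2024). For arbitrary point sets we use the polytope decomposition of (Clarkson, 1988). Our contribution is that the slack of *every* feasible dual solution has a small multiplicative approximation, which can be found quickly.

## 2. Discrete optimal transport

### 2.1. Potentials and slack

The dimension $d$ and the rational number $p>1$ are fixed, and constants may depend on them. The points lie in $\{0,\dots,U-1\}^d$, where $U\ge n\ge2$ is a power of two. Repeated points are allowed. The masses are integers between $1$ and $U$. Given an accuracy $\varepsilon\in(0,1)$, put

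$$L=\log_2(U/\varepsilon),\qquad K=\lceil nU/\varepsilon\rceil,\qquad c(x,y)=\lfloor K|x-y|^p\rfloor .$$

Integer root extraction gives $c(x,y)$ in time $L^{O(1)}$. The total mass is at most $nU$, so a plan that is optimal for $c$ solves (1) within additive error $\varepsilon$. For even $p$ no rounding occurs, and such a plan solves (1) exactly.

For any function $F$ on $X\times Y$, let $\operatorname{OPT}(F)$ be the least value of $\sum\pi F$ over plans. Integer functions $u$ on $X$ and $v$ on $Y$ are *feasible potentials* if their *slack*

$$G(x,y)=c(x,y)-u(x)-v(y)$$

is nonnegative on $X\times Y$. Their duality gap is

$$\operatorname{OPT}(G)=\operatorname{OPT}(c)-\sum_xm_xu(x)-\sum_ym_yv(y).\tag{2}$$

### 2.2. Surrogates for the slack

An *envelope* for $G$ consists of a partition of $X\times Y$ into rectangles $A\times B$ and, for each rectangle, integer functions $\alpha$ on $A$ and $\beta$ on $B$. The resulting surrogate $\widehat G(x,y)=\alpha(x)+\beta(y)$ must satisfy

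$$G/16\le\widehat G\le G.\tag{3}$$

The *size* of the envelope is $\sum(|A|+|B|)$.

Transport with cost $\widehat G$ is a flow problem with that many arcs. Indeed, give each rectangle a hub vertex, with an arc of cost $\alpha(x)$ from each $x\in A$ and an arc of cost $\beta(y)$ to each $y\in B$. Then there is exactly one path from any $x$ to any $y$, and it costs $\widehat G(x,y)$.

### 2.3. The algorithm

Algorithm 1 alternates between building an envelope and solving the surrogate problem. A *box* of level $j$ is a product $\Omega=Q\times Q'$ of two half-open dyadic cubes in $[0,U)^d$ of side $s=2^{-j}U$. Its *pairs* are the elements of $(X\cap Q)\times(Y\cap Q')$. Let $a$ and $b$ be the lowest corners of $Q$ and $Q'$, and let $\rho$ be the least power of two with $\rho\ge s+\|a-b\|_\infty$. Thus $\rho\in\{s,2s,\dots,U\}$. Define

$$e_\Omega=\lceil C_0Ks^2\rho^{p-2}\rceil,$$

$$\ell_\Omega(x,y)=c(x,b)+c(a,y)-c(a,b)-u(x)-v(y)-e_\Omega .$$

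Lemma 5 in the appendix provides an integer constant $C_0$ such that, on the pairs of $\Omega$,

$$\ell_\Omega\le G\le\ell_\Omega+2e_\Omega.\tag{4}$$

Since $\ell_\Omega$ is a function of $x$ plus a function of $y$, its minimum over the pairs of $\Omega$ is found by one scan of $X\cap Q$ and one of $Y\cap Q'$. Refinement stops at level $J$, the least integer with $2^{Jd}\ge n$.

---

**Algorithm 1** Branch and Bound for Transport

Input: $X$, $Y$, their masses and $\varepsilon$. Start from $u=0$ and $v=0$.

**repeat**

1. **Enclose the Slack.** Begin with the box of level $0$. For $j=0,\dots,J$, examine each box $\Omega$ produced at level $j$.
   - If $\min\ell_\Omega\ge2e_\Omega$, *retire* the box. Its pairs form a rectangle with $\widehat G=\ell_\Omega$.
   - Otherwise the box is *relevant*. If $j<J$, produce those of its $4^d$ children that contain a pair. If $j=J$, make each of its pairs a rectangle with $\widehat G=G$.
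2. **Improve the Potentials.**
   - Find an integral optimal plan $\pi$ and integral optimal dual variables $u',v'$ for the cost $\widehat G$, normalized by $\min u'=0$.
   - Set $u\leftarrow u+u'$ and $v\leftarrow v+v'$.

**until** $\operatorname{OPT}(\widehat G)=0$

**return** $\pi$

---

On a retired box, (4) gives $G/2\le\ell_\Omega\le G$. Hence the first step does produce an envelope.

## 3. Analysis

The analysis rests on a count of the relevant boxes. There are $2^{2jd}$ boxes of level $j$, but only about the square root of that number can survive. All proofs are in the appendix.

**Proposition 1 (Survivor Bound)** *For any $X$, $Y$ and any feasible potentials, the number of relevant boxes of level $j$ is $O\big((j+1)2^{jd}\big)$.*

### 3.1. Almost-linear running time

Define the *crowding* $\Lambda$ to be the largest number of points of $X$, or of $Y$, in one dyadic cube of level $J$. There are $\Theta(n)$ such cubes, so evenly spread points have bounded crowding.

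**Theorem 2** *Fix $d\ge1$ and a rational $p>1$, and let the input be as in Section 2.1. There are deterministic algorithms that return an integral plan solving (1) within additive error $\varepsilon$, and exactly if $p$ is an even integer, with the following running times.*

(†) *Algorithm 1 takes time*
$$(n\Lambda^2)^{1+o(1)}L^{O(1)}.$$

(‡) *Let $p=2$ and fix $\eta>0$. If the first step of Algorithm 1 is replaced by the construction of Lemma 9, then for every value of $\Lambda$ the time is*
$$n^{\,2-\frac{2}{\lceil d/2\rceil+1}+\eta}\,L^{O(1)}.$$

The entries of the table follow.

**Corollary 3** *Up to a factor $L^{O(1)}$, problem (1) can be solved, in the sense of Theorem 2, in time:*

1. *$n^{1+o(1)}$, for any two integer histograms of equal mass on a cubic grid with $n$ nodes;*
2. *$(n\phi^2)^{1+o(1)}$ with probability at least $1-1/n$, if the points are $\lfloor UZ_i\rfloor$ for independent random vectors $Z_i\in[0,1)^d$ whose densities are at most $\phi$;*
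3. *$n^{1+\eta}$, for arbitrary weighted points in the plane when $p=2$.*

**Remark 4** *In global optimization, a region excluded by the bounds can be deleted. Here it must remain in the network, because an optimal plan may use pairs whose current slack is large. For example, if $X$ and $Y$ are at distance $U/4$ and $n$ is large, then in the first round every pair ends up in a retired box.*

### 3.2. Remarks on the main theorem

#### 3.2.1. On the scope of Theorem 2

**A. The masses.** Crowding depends only on the locations of the points. The masses may vary wildly between neighbours, and no regularity of the optimal plan is assumed.

**B. The random model.** In part 2 of Corollary 3, each point may have its own density, unknown to the algorithm. This covers samples from two different distributions, as well as random perturbations of an adversarial input.

**C. Exactness.** For even $p$ one may take $\varepsilon=1/2$. The final potentials are an optimal dual solution for $c$. The bounds depend on the bit length, so they are weakly polynomial.

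**D. The exponent in (‡).** It equals $4/3$ for $d=3,4$. In every dimension, it is the exponent that (Agarwal et al., 1991) obtained for finding a single closest pair in $X\times Y$.

#### 3.2.2. Outline of the proof of Theorem 2

Take $p=2$ and ignore the factor $K$. The potentials cancel in the identity

$$G(x,y)+G(x',y')-G(x,y')-G(x',y)=-2\langle x'-x,\,y'-y\rangle .$$

This identity has two uses. Inside a box of side $s$, the right side is $O(s^2)$, which explains the thickness in (4). On a slice $x+y=x'+y'$, nonnegativity of $G$ gives

$$G(x,y)+G(x',y')\ge2|x-x'|^2 .$$

So the pairs on one slice with slack $O(s^2)$ lie within distance $O(s)$ of each other. At level $j$ there are $O(2^{jd})$ slices of thickness $s$, and each box holds $O(\Lambda n2^{-jd})$ points. For bounded crowding, every level therefore contributes about $n$ arcs.

By (3), each round closes at least one sixteenth of the duality gap. The gap is an integer, so it vanishes after $O(L)$ rounds.

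#### 3.2.3. Further remarks on crowded inputs

The outer loop needs only some small envelope, however it is obtained. When points cluster, dyadic cubes are a poor choice. For $p=2$, the slack is an affine function of a lifted copy of $x$, so interpolation from the vertices of a simplex is exact. If the slack is nonnegative at all those vertices, the interpolation formula has no cancellation, and rounding its terms gives a multiplicative approximation. Only the points $y$ that fail this test remain relevant for the simplex. This leads to (‡).

That bound also applies to any integer cost given in the form $\langle f(x),g(y)\rangle$ with $f(x),g(y)\in\mathbb Z^d$. The reason is that $2\langle f,g\rangle=|f+g|^2-|f|^2-|g|^2$, and the last two terms contribute equally to all plans.

## 4. Discussion

We have shown that exact or high-precision transport takes almost-linear time on grids and on samples from bounded densities in every fixed dimension, and on all planar inputs when the cost is quadratic. The quadratic growth that (de Freitas et al., 2012) require of their objective comes here from dual feasibility. It is therefore available for every input and in every round.

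Our results leave out $p=1$, where the Hessian of the cost is singular and the proof of Proposition 1 fails. They also do not give almost-linear time for heavily crowded inputs when $d\ge3$ or $p\ne2$. Finally, the constants grow quickly with $d$, and the flow algorithm we invoke is not practical. The reduction to $O(L)$ sparse flow problems works with any solver, and its practical value remains to be tested.

## Appendix: Proofs

We use three published results.

- **Flows** (van den Brand et al., 2023). Consider a directed graph with $S$ arcs whose demands, capacities and possibly negative costs are integers of $O(L)$ bits. An integral minimum-cost flow can be found deterministically in time $S^{1+o(1)}L^{O(1)}$.
- **Nets** (Chazelle & Matoušek, 1996). Given $N$ points in a fixed dimension and a constant $r\ge2$, one can select $O(r\log r)$ of them so that every open halfspace containing more than $N/r$ of the points contains a selected one. This takes $O_r(N)$ deterministic operations.
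- **Triangulations** (a standard consequence of the upper bound theorem; see Clarkson, 1988). In fixed dimension $D$, a polytope defined by $N$ inequalities has a triangulation, using only its own vertices, with $O(N^{\lfloor D/2\rfloor})$ simplices.

### A.1. Proof of Proposition 1

For a function $F$ of two points, write

$$\Delta F=F(x,y)+F(x',y')-F(x,y')-F(x',y).$$

Let $h(z)=|z|^p$, and let $\Delta h$ denote this expression for $F(x,y)=h(x-y)$. Rounding gives $|\Delta c-K\Delta h|\le2$. Since $s\ge1$ and $1\le\rho\le U\le K$, every box satisfies

$$Ks^2\rho^{p-2}\ge K/\rho\ge1.\tag{5}$$

For $z\neq0$, the eigenvalues of $\nabla^2h(z)$ lie between $\lambda|z|^{p-2}$ and $\lambda'|z|^{p-2}$, where $\lambda=p\min(1,p-1)$ and $\lambda'=p\max(1,p-1)$. Because $p>1$, the function $h$ is $C^1$ and $\nabla h$ is absolutely continuous on every segment. Hence, with $\xi=x'-x$ and $\zeta=y'-y\neq0$,

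$$\Delta h=-\int_0^1\!\!\int_0^1\xi^\top\nabla^2h(z_{t,\tau})\,\zeta\;d\tau\,dt,\qquad z_{t,\tau}=x-y+t\xi-\tau\zeta .\tag{6}$$

If $\zeta=0$, then $\Delta h=0$.

By the definition of $\rho$, we have $\rho/2<s+\|a-b\|_\infty\le\rho$. So all real points $(x,y)$ of a box satisfy

$$\|x-y\|_\infty\le\rho,\qquad\text{and}\qquad\|x-y\|_\infty\ge\rho/4\ \text{ if }\rho\ge8s.\tag{7}$$

**Lemma 5** *There is an integer $C_0=C_0(d,p)$ for which (4) holds.*

*Proof.* Let $(x,y)$ be a pair of $\Omega$ and take $(x',y')=(a,b)$. Then $G-\ell_\Omega=\Delta c+e_\Omega$, so we need $|\Delta c|\le e_\Omega$.

Suppose $\rho\ge8s$. Each $z_{t,\tau}$ is the difference of a point of $Q$ and a point of $Q'$, so $\rho/4\le|z_{t,\tau}|\le\sqrt d\rho$. Also $|\xi|,|\zeta|\le\sqrt d\,s$. Thus (6) gives $|\Delta h|=O(s^2\rho^{p-2})$.

Suppose $\rho<8s$. Then each of the four terms of $\Delta h$ is at most $(\sqrt d\rho)^p=O(s^2\rho^{p-2})$.

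In both cases, (5) gives $|\Delta c|\le K|\Delta h|+2=O(Ks^2\rho^{p-2})$. ∎

*Proof of Proposition 1.* Group the relevant boxes of level $j$ by the values of $\rho$ and $a+b$. There are at most $(j+1)2^{(j+1)d}$ groups. We show that each has $O(1)$ members.

Take two boxes in one group. They have the same value $e$ of $e_\Omega$. By relevance and (4), they contain pairs $(x,y)$ and $(x',y')$, respectively, of slack less than $4e$. The potentials cancel in $\Delta G$, and $G(x,y')$ and $G(x',y)$ are nonnegative. Therefore $\Delta c=\Delta G<8e$, and (5) yields

$$\Delta h\le(8C_0+10)\,s^2\rho^{p-2}.\tag{8}$$

We claim that $|\xi|=O(s)$. Put $\omega=\xi+\zeta$. The boxes share $a+b$, so $\|\omega\|_\infty\le2s$. By (7), $\|\xi-\zeta\|_\infty\le2\rho$. Consequently

$$\|\xi\|_\infty,\ \|\zeta\|_\infty\le\rho+s\le2\rho .$$

The claim is immediate if $\rho<8s$, or if $|\xi|\le2(\lambda'/\lambda)|\omega|$. Assume that neither holds. Then $\zeta\ne0$, and wherever $z_{t,\tau}\neq0$,

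$$-\xi^\top\nabla^2h(z_{t,\tau})\zeta=\xi^\top\nabla^2h(z_{t,\tau})(\xi-\omega)\ge\frac\lambda2|z_{t,\tau}|^{p-2}|\xi|^2\ge0 .$$

For $t,\tau\le1/32$ we have $\|t\xi-\tau\zeta\|_\infty\le\rho/8$, so (7) gives $\rho/8\le|z_{t,\tau}|\le2\sqrt d\rho$. Restricting the integral in (6) to this square shows that $\Delta h\ge c_1\rho^{p-2}|\xi|^2$ for a constant $c_1>0$. Comparison with (8) proves the claim.

Thus the corners $a$ of the boxes in a group are within $O(s)$ of one another. They lie on a lattice of spacing $s$, so they take $O(1)$ values. Within a group, $a$ determines $b$. ∎

### A.2. Exponential decrease of the gap

**Lemma 6** *Given an envelope of size $S$ with entries of $O(L)$ bits, the second step of Algorithm 1 takes time $S^{1+o(1)}L^{O(1)}$.*

*Proof.* Compute an integral minimum-cost flow in the network of Section 2.2, with every capacity equal to the total mass. The network is acyclic, so these capacities exclude no feasible flow. At each hub, match incoming to outgoing flow greedily in $O(|A|+|B|)$ operations. This gives an optimal plan $\pi$ for $\widehat G$.

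To find dual variables, form the residual graph. It contains all original arcs, together with the reversal, at negated cost, of each arc carrying flow. By optimality it has no negative cycle. Add a root with an arc of cost zero to every vertex, and let $\operatorname{dist}$ denote distance from the root. Then

$$\operatorname{dist}(y)-\operatorname{dist}(x)\le\widehat G(x,y),$$

with equality whenever $\pi(x,y)>0$. Hence $u'=-\operatorname{dist}$ on $X$ and $v'=\operatorname{dist}$ on $Y$ are optimal. Shifting them by opposite constants gives $\min u'=0$.

The distances come from a second flow computation. Send one unit from the root to every other vertex, with capacities equal to the number of vertices. The cost of any such flow $f$ is

$$\sum_w\operatorname{dist}(w)+\sum_{w\to w'}f(w,w')\big(\operatorname{cost}(w,w')+\operatorname{dist}(w)-\operatorname{dist}(w')\big).$$

The terms of the second sum are nonnegative, and they all vanish for the flow along a shortest-path tree. So an optimal flow uses only arcs with $\operatorname{dist}(w')=\operatorname{dist}(w)+\operatorname{cost}(w,w')$. Every vertex is reachable from the root through used arcs, and one graph search recovers all distances. ∎

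**Lemma 7** *With any choice of envelopes, the potentials remain feasible and have $O(L)$ bits. The algorithm stops after $O(L)$ rounds and returns an optimal plan for $c$.*

*Proof.* The initial potentials are feasible because $c\ge0$. A round replaces $G$ by $G^+=G-u'-v'$, which is nonnegative because $u'+v'\le\widehat G\le G$. By linear programming duality and (3),

$$\operatorname{OPT}(G^+)=\operatorname{OPT}(G)-\operatorname{OPT}(\widehat G)\le\tfrac{15}{16}\operatorname{OPT}(G).$$

The gap is a nonnegative integer, initially at most $nU\max c=2^{O(L)}$. It therefore reaches zero within $O(L)$ rounds. Once it does, $\operatorname{OPT}(\widehat G)=0$ and the algorithm stops.

When the algorithm stops, $\sum\pi G\le16\sum\pi\widehat G=0$. So $\pi$ is optimal for $G$. The costs of a plan under $G$ and under $c$ differ by the constant in (2), so $\pi$ is optimal for $c$.

For the bit lengths, let $W=\max G$ in some round. All masses are positive, so every point has a partner with which $u'(x)+v'(y)=\widehat G(x,y)\ge0$. Choose $x_0$ with $u'(x_0)=0$, and let $y_0$ be a partner of $x_0$. Then $v'(y_0)\ge0$. The constraints at $(x,y_0)$ and $(x_0,y)$ give $u'\le W$ and $v'\le W$. Since each $y$ has a partner, $v'\ge-W$. Hence $\max G^+\le2W$. The increments in round $t$ are thus at most $2^t\max c$ in absolute value, and $t=O(L)$. ∎

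### A.3. Envelopes for arbitrary point sets

In this subsection $p=2$, $k=\lceil d/2\rceil$, and the potentials are feasible with $O(L)$ bits. Call a rectangle *factored* if on it we have an explicit representation

$$G(x,y)=\sum_{i=1}^{d+2}\sigma_i(x)\,\theta_i(y),\tag{9}$$

where all $\sigma_i(x)$ and $\theta_i(y)$ are nonnegative rationals of $O(L)$ bits.

**Lemma 8** *There is a constant $C_1=C_1(d)$ with the following property. Fix an integer $r\ge2$ and put $M=\lceil C_1(r\log r)^k\rceil$. Given $A\subseteq X$ and $B\subseteq Y$, one can partition $A$ into at most $2M$ sets $A_l$, and find sets $B_l\subseteq B$, such that*

$$|A_l|\le\lceil|A|/M\rceil,\qquad|B_l|\le|B|/r,$$

*and every $A_l\times(B\setminus B_l)$ is factored. This takes $O_r(|A|+|B|)$ operations. The same holds with the roles of $A$ and $B$ exchanged.*

*Proof.* Define lifted points in $\mathbb R^{d+1}$ and affine functions on $\mathbb R^{d+1}$ by

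$$\hat x=\big(x,\;K|x|^2-u(x)\big),\qquad g_y(z,t)=t-2K\langle z,y\rangle+K|y|^2-v(y).$$

Then $G(x,y)=g_y(\hat x)$. For fixed $w\in\mathbb R^{d+1}$, the condition $g_y(w)<0$ says that the point $(y,K|y|^2-v(y))$ lies in an open halfspace. The net theorem, with parameter $(d+2)r$, gives a set $R\subseteq B$ of size $O(r\log r)$ such that

$$g_y(w)\ge0\ \text{ for all }y\in R\quad\Longrightarrow\quad\#\{y\in B:g_y(w)<0\}\le\frac{|B|}{(d+2)r}.\tag{10}$$

Choose a cube with integer coordinates of $O(L)$ bits that contains all the points $\hat x$. Let $P$ be its intersection with the halfspaces $g_y\ge0$ for $y\in R$. By feasibility, $P$ contains every $\hat x$. Since $\lfloor(d+1)/2\rfloor=k$, we can triangulate $P$ with at most $M$ simplices, provided $C_1$ is large enough. As $r$ is fixed, this takes $O_r(1)$ operations. Assign each $x\in A$ to one simplex containing $\hat x$.

Consider a simplex with vertices $w_i$, of which there are at most $d+2$. Call $y\in B$ relevant for it if $g_y(w_i)<0$ for some $i$. By (10), at most $|B|/r$ points are relevant. For every other $y$, and every $x$ assigned to the simplex,

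$$G(x,y)=\sum_i\sigma_i(x)\,g_y(w_i),$$

where the $\sigma_i(x)$ are the barycentric coordinates of $\hat x$. All factors are nonnegative. The vertices and the barycentric coordinates solve linear systems of fixed dimension, so they have $O(L)$ bits. This is a representation (9).

Finally, cut the points assigned to each simplex into groups of size $\lceil|A|/M\rceil$ and at most one smaller group. There are at most $M$ full groups and at most $M$ smaller ones. These groups are the $A_l$, and $B_l$ is the relevant set of the corresponding simplex. The problem is symmetric in $X$ and $Y$, which gives the last assertion. ∎

**Lemma 9** *For every fixed $\eta>0$, an envelope with entries of $O(L)$ bits can be built with size and running time $n^{2k/(k+1)+\eta}L^{O(1)}$.*

*Proof.* We first partition $X\times Y$ into factored rectangles. Let $T(\nu)$ bound both their total size and the number of operations, for a rectangle $A\times B$ with $|A|,|B|\le\nu$.

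If $\nu<rM$, split the rectangle into single pairs, which are trivially factored. Otherwise apply Lemma 8 to $A\times B$. Then apply it, with the roles exchanged, to each remaining rectangle $A_l\times B_l$. This produces factored rectangles of total size $O_r(\nu)$. At most $4M^2$ rectangles remain, and their two sides have at most $\lceil\nu/M\rceil/r$ and $\lceil\nu/(rM)\rceil$ points. Both numbers are at most $2\nu/(rM)$. Recursing on these rectangles gives

$$T(\nu)\le4M^2\,T\!\left(\frac{2\nu}{rM}\right)+O_r(\nu).$$

For large $r$ it follows that $T(n)=O_r(n^\gamma\log n)$, where

$$\gamma=\max\left\{1,\ \frac{\log(4M^2)}{\log(rM/2)}\right\}.$$

As $r\to\infty$, we have $\log M/\log r\to k$, and so $\gamma\to2k/(k+1)$. Fix $r$ with $\gamma<2k/(k+1)+\eta$.

Now take one factored rectangle. Put two rows $x$ in the same class if, for each $i$, their values $\sigma_i(x)$ are both zero or lie in the same interval $[2^q,2^{q+1})$ with $q\in\mathbb Z$. Classify the columns in the same way using the $\theta_i$. Each side has $O(L^{d+2})$ classes. Splitting the rectangle into products of classes therefore multiplies its size by $O(L^{d+2})$.

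On a product of classes, each term of (9) is identically zero or varies by a factor of at most four. The terms are nonnegative, so for any fixed pair $(x_0,y_0)$ in the product,

$$G(x_0,y_0)/4\le G(x,y)\le4\,G(x_0,y_0).$$

Set $\widehat G=\lceil G(x_0,y_0)/4\rceil$ on this product. The right inequality gives $\widehat G\ge G/16$. The left inequality gives $\widehat G\le G$, because $G$ takes integer values. ∎

### A.4. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Correctness follows from Lemma 7 and the choice of $c$ in Section 2.1. By Lemmas 6 and 7, it remains to bound the size and construction time of one envelope.

For (†), a cube of level $j\le J$ contains at most $\Lambda2^{(J-j)d}$ points of either set. Every box examined at level $j\ge1$ is a child of a relevant box. By Proposition 1, the number examined at level $j$ is therefore $O((j+1)2^{jd})$. Testing, splitting or retiring a box takes a number of operations linear in its number of points. The total is

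$$O\Big(\sum_{j=0}^J(j+1)\,2^{jd}\,\Lambda\,2^{(J-j)d}\Big)=O(n\Lambda\log^2n).$$

At level $J$, each of the $O(n\log n)$ relevant boxes contributes at most $\Lambda^2$ single pairs. The envelope thus has size $O(n\Lambda^2\log^2n)$. It is built with as many operations, each on numbers of $O(L)$ bits. This proves (†).

For (‡), apply Lemma 9 with $\eta/2$ in place of $\eta$, and note that $2k/(k+1)=2-2/(k+1)$. The remaining $\eta/2$ absorbs the $o(1)$ of Lemma 6. ∎

*Proof of Corollary 3.* For part 1, delete the nodes of mass zero. The grid fits in $\{0,\dots,2^J-1\}^d$. Take $U$ to be the least power of two that is at least $n$ and at least every mass, and multiply all coordinates by $U/2^J$. This multiplies all costs by a common factor of at least one, so it preserves exactness and does not worsen the accuracy. Now $\Lambda=1$, and (†) applies.

For part 2, the number of points of $X$ in a cube of level $J$ is a sum of independent indicators with mean at most $n\phi2^{-Jd}\le\phi$. The same holds for $Y$. By Chernoff's bound, such a count exceeds $t\ge6\phi$ with probability at most $2^{-t}$. A union bound over the $O(n)$ cubes gives $\Lambda=O(\phi+\log n)$ with probability at least $1-1/n$. Then (†) applies.

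Part 3 is (‡) with $d=2$. ∎
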